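\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\T}{{\rm T}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{{\cal E}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Sharp Finite-Size Bounds for the Replica Formula of the Log-Determinant in Portfolio Optimization with Non-identical Variances and Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The free energy of the mean-variance model consists of a minimal risk term and the log-determinant of the sample covariance matrix. We determine the finite-size accuracy of the replica formula for this log-determinant when $p$ independent scenarios have arbitrary, non-identical covariance matrices. Under a moment condition and a small-ball condition, both satisfied by Gaussian returns, the error is $O(p\kappa\log(e/\kappa))$. Here $\kappa\ge1/p$ bounds the norms of the covariance matrices after they are rescaled by the solution of the belief propagation equations. This order is optimal, and the bound needs no regularization, no lower bound on the variances, and no connectivity assumption. For real Gaussian returns, the formula bounds the expected log-determinant from above at every size, and it is correct to $o(p)$ if and only if a concentrated variance level tends to zero. For independent symmetric returns with a quadratic cost above an explicit threshold, we deduce the minimal investment risk and the concentrated investment level. We also prove that the squared determinant of a matrix with independent centered sub-Gaussian entries of comparable variances is, with high probability, within a polynomial factor of its mean, as conjectured by Costello and Vu.
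\begin{description}
\item[PACS number(s)] 89.65.Gh, 02.10.Yn, 02.50.-r
\end{description}
\end{abstract}
\maketitle

\section{Introduction}

In the mean-variance model of Markowitz \cite{Markowitz}, an investor divides a budget among $N$ assets so as to minimize the variance observed over $p$ scenarios. When $N$ and $p$ are comparable, this is a disordered system, and it has been studied by replica analysis \cite{CM} and by belief propagation \cite{SY}. Shinzato \cite{Shinzato} allowed each asset its own variance. He derived the free energy, the minimal investment risk, and the concentrated investment level, and he left open both the justification of the replica calculation and the case of correlated assets.

One variance per asset can be removed from the determinant in the free energy by rescaling. This is impossible when variances depend on both the asset and the scenario, or when correlations change with the scenario. Random matrix theory supplies deterministic equivalents for such models \cite{HLN,WCDS,BBvH}. They control the determinant when the matrix is regularized or its spectrum stays away from zero. The difficulty otherwise lies in the smallest eigenvalues, and it is greatest at $p=N$.

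That case has its own history, because the squared determinant of a matrix with independent centered entries is an unbiased estimator of the permanent of its variance matrix \cite{GG}. For Gaussian entries, Barvinok \cite{Barvinok} showed that the estimator is always accurate within a factor $e^{O(N)}$. For variances bounded above and below, Friedland et al.\ \cite{FRZ} obtained $e^{o(N)}$, and Costello and Vu \cite{CV} obtained $\exp(N^{2/3+o(1)})$ and conjectured $N^{O(1)}$. Local laws for such variances \cite{AEK} reach the scale $\exp(N^{\delta})$ for every $\delta>0$. Rudelson and Zeitouni \cite{RZ} obtained $\exp(N^{1/2+o(1)})$ under an expansion condition that permits zero variances. Related results on shifted determinants and on expected absolute determinants also impose regularity conditions on the variances \cite{CHNR,BBM}. These works do not tell us for which variances the replica formula is correct, or how large its error is.

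In this paper we answer both questions for Gaussian returns with independent scenarios and arbitrary covariance matrices. The error bound holds for a much wider class of returns as well. Its proof uses no estimate of small eigenvalues. As in Ref.~\cite{Barvinok}, we reveal the scenarios one at a time and follow the conditional expectation of the determinant. Its initial value is bounded by the method of Gurvits \cite{Gurvits,AO}, in the differential formalism of Ref.~\cite{MSS}. The new step is to choose the order adaptively. We show that some hidden scenario is nearly harmless to reveal, since otherwise a slight increase of the hidden covariances would raise the expected determinant above a general upper bound. A related upper bound for well-conditioned matrices is in Ref.~\cite{Barvinok2}.

\section{Materials and Methods}

\subsection{Mean-variance model}

The return vector in scenario $\mu=1,\dots,p$ is $x_\mu=L_\mu g_\mu\in{\bf R}^N$. The real $N\times N$ matrices $L_\mu$ are arbitrary, and the vectors $g_\mu$ are independent and centered, with $E[g_\mu g_\mu^\T]=I$. We write
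\begin{equation}
\Sigma_\mu=L_\mu L_\mu^\T,\qquad J=\sum_{\mu=1}^px_\mu x_\mu^\T,\qquad\alpha=p/N .
\end{equation}
The usual factor $N^{-1/2}$ is included in $L_\mu$, so the market of Ref.~\cite{Shinzato} has $\Sigma_\mu={\rm diag}(s_i)/N$.

Unless otherwise stated, we assume that there is a constant $b$ such that each $g=g_\mu$ satisfies
\begin{align}
\big(E|g^\T\rho g-\Tr\rho|^4\big)^{1/4}&\le b\,(\Tr\rho^2)^{1/2}&&(\rho\succeq0),\tag{R1}\\
\Pr(|v^\T g|\le x)&\le bx&&(|v|=1,\ x>0).\tag{R2}
\end{align}
Here $\succeq$ is the positive semidefinite order. If $g$ has independent entries, bounded eighth moments imply (R1) \cite{BS} and bounded densities imply (R2) \cite{RV15}. In particular, Gaussian vectors satisfy both. The letters $c,C$ denote positive constants depending only on $b$, and $\|\cdot\|$ is the operator norm.

The investment risk of a portfolio $w$ is
\begin{equation}
{\cal H}(w)=\tfrac12w^\T(B+J)w,\qquad\one^\T w=N,
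\end{equation}
where $\one=(1,\dots,1)^\T$. The deterministic matrix $B\succeq0$ is an optional quadratic cost, and $B=0$ is allowed. We exclude only markets in which $\det(B+J)$ is the zero polynomial in the $g_\mu$. With $G=(B+J)^{-1}$, the minimal investment risk per asset and the concentrated investment level $|w|^2/N$ of the optimal portfolio are
\begin{equation}
\ve=\frac{N}{2\,\one^\T G\one},\qquad q_w=\frac{N\,\one^\T G^2\one}{(\one^\T G\one)^2}.\label{features}
\end{equation}

\subsection{Boltzmann distribution and the replica formula}

Let $Z=(2\pi)^{-N/2}\int dw\,e^{k(\one^\T w-N)-\beta{\cal H}(w)}$, with $k$ chosen so that the budget constraint holds on average. Gaussian integration gives
\begin{equation}
\log Z=-\frac N2\log\beta-\frac12\log\det(B+J)-\beta N\ve .\label{logZ}
\end{equation}
By the replica formula for $\log\det(B+J)$ we mean
\begin{equation}
F=\inf_{t_1,\dots,t_p>0}\Big\{\log\det\Big(B+\sum_\mu t_\mu\Sigma_\mu\Big)+\sum_\mu(t_\mu-1-\log t_\mu)\Big\}.\label{F}
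\end{equation}
The determinant is a polynomial in $t$ with nonnegative coefficients, so the expression in braces is strictly convex in $(\log t_\mu)$. A minimizer is therefore unique, and one exists when $B\succ0$. It solves
\begin{equation}
K=B+\sum_\mu t_\mu\Sigma_\mu,\qquad\frac1{t_\mu}=1+\Tr\Sigma_\mu K^{-1}.\label{BP}
\end{equation}
For diagonal $\Sigma_\mu$ and $B=0$, these are the belief propagation equations for the variances in Ref.~\cite{Shinzato}, with squared returns replaced by their means. The correspondence is $\chi_{u\mu}=\beta t_\mu$ and $\chi_{wi}=(K^{-1})_{ii}/\beta$.

We rescale the market by this solution:
\begin{equation}
\bar B=K^{-1/2}BK^{-1/2},\quad M_\mu=\sqrt{t_\mu}\,K^{-1/2}L_\mu,\quad y_\mu=M_\mu g_\mu,\quad A_\mu=M_\mu M_\mu^\T .
\end{equation}
Then
\begin{equation}
\bar B\succeq0,\qquad\bar B+\sum_\mu A_\mu=I,\qquad t_\mu=1-\Tr A_\mu\ge0.\label{normal}
\end{equation}
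For a polynomial function of a symmetric matrix $H$, let $\partial_\Lambda$ be the derivative in the direction $\Lambda$, and define the commuting operators
\begin{equation}
D_\mu(\Lambda)=e^{1-t_\mu}(t_\mu+\partial_\Lambda).
\end{equation}
Since $\det(H+yy^\T)=(1+\partial_{yy^\T})\det H$, we have
\begin{equation}
W:=e^{-F}\det(B+J)=\prod_{\mu=1}^pD_\mu(y_\mu y_\mu^\T)\det H\,\Big|_{H=\bar B}.\label{W}
\end{equation}

We call $(\bar B,M_1,\dots,M_p)$ a {\it normal form} of the market if Eq.~(\ref{normal}) holds and Eq.~(\ref{W}) is an identity of polynomials in the $g_\mu$. A normal form exists even if the infimum in Eq.~(\ref{F}) is not attained. Indeed, replace $B$ by $B+\eta I$ and let $\eta\downarrow0$. The rescaled matrices are bounded by Eq.~(\ref{normal}), so they converge along a subsequence, and $F(B+\eta I)$ decreases to $F$. This limit is finite, because the right-hand side of Eq.~(\ref{W}) stays bounded at a point where $\det(B+J)>0$. Hence Eq.~(\ref{W}) passes to the limit, where some $t_\mu$ may vanish.

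Fix any normal form. In analogy with $q_w$, we define the {\it concentrated variance level}
\begin{equation}
q_A=\frac1p\sum_{\mu=1}^p\Tr A_\mu^2 .
\end{equation}
A number $\kappa\in[1/p,1]$ is {\it admissible} if $\|A_\mu\|\le\kappa$ for all but at most $\kappa p$ scenarios. Scenarios with $\|A_\mu\|\le\kappa$ are called {\it regular}. We set
\begin{equation}
\cE=p\kappa\log(e/\kappa)\ge1 .
\end{equation}

\subsection{Finite-size analysis}

\begin{theorem}\label{main}
Assume (R1) and (R2), and let $\kappa$ be admissible. Then $1\le E[W]\le e^{11\cE}$, and for every $u\ge0$,
\begin{equation}
\Pr\big(|\log\det(B+J)-F|>C(\cE+u)\big)\le3e^{-u}.
\end{equation}
In particular, $E|\log\det(B+J)-F|\le C\cE$.
\end{theorem}

\begin{theorem}\label{gauss}
Let the $g_\mu$ be real standard Gaussian vectors, and suppose that $\kappa_*=\max_\mu\|A_\mu\|>0$. Then, with an absolute constant $c>0$,
\begin{equation}
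E[\log\det(B+J)]\le F-c\,p\,q_A^2/\kappa_* .
\end{equation}
\end{theorem}

Theorem \ref{gauss} is a one-sided replica bound of the kind known in spin glass theory \cite{Guerra}. It is proved in the Appendix. Together, the two theorems give the exact range of validity of the formula.

\begin{corollary}\label{iff}
For any sequence of Gaussian markets with $p\to\infty$, $p^{-1}(\log\det(B+J)-F)\to0$ in probability if and only if $q_A\to0$.
\end{corollary}

\begin{pf}
By Markov's inequality, $\kappa=\max(q_A^{1/3},1/p)$ is admissible, so Theorem \ref{main} gives sufficiency. The same theorem with $\kappa=1$ shows that $p^{-1}\log W$ is uniformly integrable. If it tends to zero in probability, its mean therefore tends to zero. Theorem \ref{gauss} and $\kappa_*\le1$ then give $q_A\to0$.
\end{pf}

The rest of this subsection proves Theorem \ref{main}. The proofs of both theorems use only Eq.~(\ref{normal}) and the last expression in Eq.~(\ref{W}).

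By the Cauchy--Binet formula, $\det(\sum_lz_lv_lv_l^\T)$ has nonnegative coefficients in $z$. Consequently,
\begin{equation}
\partial_{\Lambda_1}\cdots\partial_{\Lambda_j}\det H\ge0\qquad\text{for }H,\Lambda_1,\dots,\Lambda_j\succeq0,\label{pos}
\end{equation}
and each such expression is nondecreasing in $H$. For a set $U$ of hidden scenarios, define
\begin{equation}
f_U(H)=\prod_{\mu\notin U}D_\mu(y_\mu y_\mu^\T)\det H,\qquad W(U)=\prod_{\mu\in U}D_\mu(A_\mu)f_U(\bar B).
\end{equation}
Derivatives are always taken before the argument is substituted. Since $D_\mu(\Lambda)$ is affine in $\Lambda$, $W(U)$ is the expectation of $W$ over the hidden scenarios.

The first lemma is a version of Gurvits' capacity inequality \cite{Gurvits,AO}. We include its proof.

\begin{lemma}\label{lower}
$E[W]\ge1$.
\end{lemma}

\begin{pf}
A polynomial is stable if it has no zero with all variables in the open upper half-plane. We use two standard facts \cite{MSS}. First, $Q_0(z)=\det(\bar B+\sum_\mu z_\mu A_\mu)$ is stable. Second, applying $t+\partial/\partial z_\mu$ with real $t$, or giving a variable a real value, produces a stable polynomial or zero.

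Put $Q_\mu=e^{1-t_\mu}(t_\mu+\partial/\partial z_\mu)Q_{\mu-1}|_{z_\mu=0}$, so that $Q_p=E[W]$. All these polynomials have nonnegative coefficients. We claim that $Q_\mu\ge\prod_{\nu>\mu}z_\nu^{1-t_\nu}$ for positive $z$. For $\mu=0$ this is the weighted arithmetic--geometric mean inequality, because at $z=(1,\dots,1)$ we have $Q_0=1$ and $\partial Q_0/\partial z_\nu=1-t_\nu$.

For the induction step, fix the later variables. We obtain a real-rooted polynomial $f$ with nonnegative coefficients, such that $f(z)\ge\gamma z^{1-t}$ for all $z>0$, where $\gamma>0$. We must show that $e^{1-t}(tf(0)+f'(0))\ge\gamma$. If $f(0)=0$, then $t=0$ and $f'(0)\ge\gamma$. Otherwise, factoring $f$ gives $f(z)\le f(0)e^{az}$ with $a=f'(0)/f(0)$, and necessarily $t+a>0$. The choice $z=1/(t+a)$ and the inequality $1-1/x\le\log x$ give
\[
\gamma\le f(0)\,e^{1-t/(t+a)}(t+a)^{1-t}\le f(0)\,e^{1-t}(t+a).
\]
\end{pf}

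The next lemma bounds the effect of replacing a deterministic matrix $A_\mu$ by a random scenario.

\begin{lemma}\label{step}
Let $\mu\in U$ and $H\succeq A_\mu$. Then $D_\mu(A_\mu)f_U(H-A_\mu)\le e\,f_U(H)$. If also $H\succeq\tau I$ with $\tau>0$, then for every $\Lambda\succeq0$,
\begin{equation}
D_\mu(A_\mu+\Lambda)f_U(H-A_\mu)\le f_U(H)\exp\frac{\|A_\mu\|+3\Tr\Lambda}{\tau}.
\end{equation}
\end{lemma}

\begin{pf}
The polynomial $f_U$ is a limit of polynomials $\gamma\det(H+H_0)$ with $\gamma>0$ and $H_0\succeq0$. It therefore suffices to treat $f_U=\det$ and $H\succ0$. Write $t=t_\mu$. Let $a_j\in[0,1]$ be the eigenvalues of $\hat A=H^{-1/2}A_\mu H^{-1/2}$, with sum $a$ and maximum $a_*$. The adjugate of $I-\hat A$ has eigenvalues $\prod_{l\ne j}(1-a_l)\le\min(1,e^{a_*-a})$. Hence
\[
\frac{D_\mu(A_\mu+\Lambda)\det(H-A_\mu)}{\det H}\le e^{1-t}\big(te^{-a}+ae^{a_*-a}+\Tr H^{-1}\Lambda\big)\le e^{a_*}+3\Tr H^{-1}\Lambda,
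\]
where we used $xe^{1-x}\le1$ at $x=t+a$. Finally, $a_*\le1$, and $a_*\le\|A_\mu\|/\tau$ when $H\succeq\tau I$.
\end{pf}

To apply Lemma \ref{step}, we number the scenarios so that the first ones cover every direction, up to a correction of small trace.

\begin{lemma}\label{order}
There are a deterministic numbering of the scenarios and a matrix $\Theta\succeq0$ with $\Tr\Theta\le2\cE$ such that
\begin{equation}
H_U:=\bar B+\Theta+\sum_{\mu\in U}A_\mu\succeq\frac{k}{8p}I
\end{equation}
whenever $8\kappa p\le k\le p$ and $U\supseteq\{1,\dots,\lfloor k/2\rfloor\}$.
\end{lemma}

\begin{pf}
Since $\Tr A_\mu\le1$, admissibility gives $\sum_\mu\Tr A_\mu^2\le2\kappa p$. Number the scenarios uniformly at random. For $\tau=m/p$, the matrix $T_m=\tau\bar B+\sum_{\mu\le m}A_\mu$ has mean $\tau I$. The variance formula for sampling without replacement gives $E\Tr(T_m-\tau I)^2\le2\tau\kappa p$.

Let $\Theta_m$ be the positive part of $\tau I/2-T_m$. Since $(\tau/2-x)_+\le(x-\tau)^2/(2\tau)$, we have $E\Tr\Theta_m\le\kappa p$. Let $\Theta$ be the sum of $\Theta_m$ over the powers of two $m\in[\kappa p,p]$. There are at most $2\log(e/\kappa)$ of them, so some numbering has $\Tr\Theta\le2\cE$. Given $k$, choose a power of two $m\in(k/4,k/2]$. Then $H_U\succeq T_m+\Theta_m\succeq mI/(2p)$.
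\end{pf}

Suppose that $W(U)>0$ and $\mu\in U$. By Eq.~(\ref{pos}), $W(U\setminus\mu)$ is a nonnegative constant plus a nonnegative quadratic form in $g_\mu$, and its mean is $W(U)$. Thus
\begin{equation}
\frac{W(U\setminus\mu)}{W(U)}=1-\Tr\rho_\mu+g_\mu^\T\rho_\mu g_\mu,\qquad\rho_\mu\succeq0,\quad\Tr\rho_\mu\le1,\label{rho}
\end{equation}
where $\rho_\mu$ depends only on $U$ and the revealed scenarios. Revealing $\mu$ does little harm when $\Tr\rho_\mu^2$ is small.

\begin{lemma}\label{neg}
There is $C_1=C_1(b)$ such that $\xi=1-\Tr\rho+g_\mu^\T\rho g_\mu$ satisfies $E[\xi^{-1/8}]\le\exp(C_1\Tr\rho^2)$ for all $\rho\succeq0$ with $\Tr\rho\le1$.
\end{lemma}

\begin{pf}
The variable $\xi$ is a convex combination of $1$ and of variables $(v_j^\T g_\mu)^2$ with $|v_j|=1$. If $\xi\le x<1/2$, the terms that are at most $2x$ have total weight at least $1/2$. Markov's inequality and (R2) give
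\begin{equation}
\Pr(\xi\le x)\le2\max_j\Pr\big((v_j^\T g_\mu)^2\le2x\big)\le2b\sqrt{2x}.\label{mix}
\end{equation}
Hence $E[\xi^{-1/4}]\le C$. Considering $x\ge1/2$ and $x<1/2$ separately, we find
\begin{equation}
x^{-1/8}\le1-\tfrac18(x-1)+4(x-1)^2(1+x^{-1/8})\qquad(x>0).\label{taylor}
\end{equation}
The claim follows from $E[\xi]=1$, the Cauchy--Schwarz inequality, and (R1).
\end{pf}

We now come to the main step. Call a set $U$ of size $k$ {\it proper} if it contains $1,\dots,\lfloor k/2\rfloor$. Its {\it candidates} are its regular elements larger than $k/2$. Put
\begin{equation}
b_j=\min\Big(1,\frac{8\kappa p}{j}\Big),\qquad V(U)=f_U(H_U)\exp\Big(\kappa p+\sum_{j=1}^{k}b_j\Big).
\end{equation}
Comparison with an integral gives $\sum_{j\le p}b_j\le8\cE$. For the full set of scenarios, $f_U(H_U)=\det(I+\Theta)$, and therefore
\begin{equation}
V(\{1,\dots,p\})\le e^{11\cE}.\label{V0}
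\end{equation}

\begin{lemma}\label{key}
Let $U$ be proper with $|U|=k$, and fix arbitrary values of the revealed scenarios. Then $W(U)\le V(U)$. If $k\ge8\kappa p$ and $W(U)>0$, some candidate $\mu$ satisfies
\begin{equation}
\Tr\rho_\mu^2\le9b_k+\frac{81\Delta^2}{k^2},\qquad\Delta=\log\frac{V(U)}{W(U)}.\label{keyeq}
\end{equation}
\end{lemma}

\begin{pf}
Reveal the elements of $U$ in decreasing order. The hidden set $U'$ remains proper throughout. When $\mu$ is revealed, the conditional mean of $f_{U'\setminus\mu}(H_{U'\setminus\mu})$ is $D_\mu(A_\mu)f_{U'}(H_{U'}-A_\mu)$. Let $j=|U'|$. By Lemmas \ref{step} and \ref{order}, this mean is at most $f_{U'}(H_{U'})$ times $e^{b_j}$ if $\mu$ is regular, and times $e$ otherwise. There are at most $\kappa p$ steps of the second kind. At the end, $f_\emptyset(\bar B+\Theta)\ge W$ by Eq.~(\ref{pos}). This proves $W(U)\le V(U)$.

Now let $k\ge8\kappa p$. For each candidate $\mu$, let $P_\mu$ be the spectral projection of $\rho_\mu$ onto its eigenvalues larger than $9b_k$, and let $\ell_\mu=\Tr\rho_\mu P_\mu$. Then
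\begin{equation}
\rank P_\mu\le\frac{\ell_\mu}{9b_k},\qquad\Tr\rho_\mu^2\le9b_k+\ell_\mu^2.\label{split}
\end{equation}
Let $\Omega(z)$ be the expectation of $W$ over the hidden scenarios when the covariance of $g_\mu$ is changed to $I-P_\mu+zP_\mu$ for every candidate. We estimate $\Omega(2)$ from both sides. Below, sums over $\mu$ run over the candidates.

By Eq.~(\ref{pos}), $\Omega$ is a polynomial with nonnegative coefficients. By Eq.~(\ref{rho}), $\Omega(1)=W(U)$ and $\Omega'(1)=W(U)\sum_\mu\ell_\mu$. Jensen's inequality gives
\begin{equation}
\Omega(2)\ge W(U)\,2^{\sum_\mu\ell_\mu}.\label{gain}
\end{equation}

At $z=2$ the covariance of $y_\mu$ is $A_\mu+\Lambda_\mu$, where $\Lambda_\mu=M_\mu P_\mu M_\mu^\T$ and $\Tr\Lambda_\mu\le\kappa\rank P_\mu$. Repeat the argument of the first paragraph, but reveal the candidates first and the other scenarios afterwards in decreasing order. While the candidates are revealed, $1,\dots,\lfloor k/2\rfloor$ stay hidden, so Lemma \ref{step} applies with $\tau=k/(8p)$. Such a step contributes at most $\exp(b_k+3b_k\rank P_\mu)$, and $b_k\le b_j$ for $j\le k$. Therefore
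\begin{equation}
\Omega(2)\le V(U)\exp\Big(3b_k\sum_\mu\rank P_\mu\Big)\le V(U)\exp\Big(\frac13\sum_\mu\ell_\mu\Big).\label{cost}
\end{equation}
Since $\log2>2/3$, Eqs.~(\ref{gain}) and (\ref{cost}) give $\sum_\mu\ell_\mu\le3\Delta$. There are at least $k/2-\kappa p\ge k/3$ candidates, so one of them has $\ell_\mu\le9\Delta/k$. Equation (\ref{split}) completes the proof.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Lemmas \ref{lower} and \ref{key} and Eq.~(\ref{V0}) give $1\le E[W]\le e^{11\cE}$. Thus $\Pr(\log W>11\cE+u)\le e^{-u}$.

For the lower tail, start from $U_p=\{1,\dots,p\}$. At stage $k$, obtain $U_{k-1}$ from $U_k$ by revealing one scenario. If $k\ge8\kappa p$, choose the first candidate that minimizes $\Tr\rho_\mu^2$. Otherwise choose the largest element. All the sets $U_k$ are proper. Each choice depends only on revealed data, so the hidden vectors remain independent with their original laws.

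Write $W_k=W(U_k)$, $V_k=V(U_k)$, and $\Delta_k=\log(V_k/W_k)$. Let $r_k\le1$ be the value of $\Tr\rho_\mu^2$ for the scenario chosen at stage $k$, and put $R_k=\sum_{j>k}r_j$. By Eq.~(\ref{mix}), every $W_k$ is almost surely positive.

As $k$ decreases, $W_k^{-1/8}e^{-C_1R_k}$ is a supermartingale by Lemma \ref{neg}, and its initial value is at most $1$. For $k\ge8\kappa p$, $V_k$ is a supermartingale by Lemmas \ref{step} and \ref{order}, because candidates are regular. We apply the maximal inequality for nonnegative supermartingales to both. With probability at least $1-2e^{-u}$,
\begin{equation}
-\log W_k\le8u+8C_1R_k\quad(0\le k\le p),\qquad\log V_k\le11\cE+u\quad(8\kappa p\le k\le p).\label{ville}
\end{equation}

Work on this event, and set $h=72\cE+u$. For some $C_2=C_2(b)\ge1$, we have $\Delta_k\le C_2(h+R_k)$ whenever $k\ge8\kappa p$. Let $k_1=\lceil729C_2^2h\rceil$, which exceeds $8\kappa p$. We claim that $R_k\le2h$ for $k_1\le k\le p$. If this holds at all indices $j>k$, then $\Delta_j\le3C_2h$ there, and Eq.~(\ref{keyeq}) gives
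\begin{equation}
R_k\le9\sum_{j\le p}b_j+729C_2^2h^2\sum_{j>k}\frac1{j^2}\le h+\frac{729C_2^2h^2}{k}\le2h.\label{induct}
\end{equation}
The claim follows by downward induction. Since $r_j\le1$ at the remaining stages, $R_0\le2h+k_1$. This bound is also true when $k_1>p$. As $W_0=W$, Eq.~(\ref{ville}) now gives $-\log W\le C(\cE+u)$.
\end{pf}

\subsection{Interpretation of the bounds}

\paragraph*{(a) Comparison with the replica result for one variance per asset.}
Let $B=0$, $\alpha>1$, and $\Sigma_\mu={\rm diag}(s_iv_{i\mu})/N$, where $s_i>0$ and every row and column of the nonnegative array $(v_{i\mu})$ has average $1$. Equation (\ref{BP}) is solved by $t_\mu=1-1/\alpha$ and $K=(\alpha-1){\rm diag}(s_i)$. With $\langle\cdot\rangle$ denoting the average over assets,
\begin{equation}
-\frac F{2N}=\frac12-\frac12\langle\log s\rangle-\frac\alpha2\log\alpha+\frac{\alpha-1}2\log(\alpha-1).
\end{equation}
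This is the temperature-independent part of the free energy in Ref.~\cite{Shinzato}, where $v_{i\mu}=1$. Here $A_\mu={\rm diag}(v_{i\mu})/p$. For fixed $\alpha$, the same expression is thus asymptotically correct whenever $\max v_{i\mu}=o(N)$. If the $v_{i\mu}$ are bounded, its error per asset is $O(N^{-1}\log N)$.

\paragraph*{(b) Sparse markets.}
In (a), let the returns be Gaussian and let $v_{i\mu}\in\{0,p/d\}$, so that each asset fluctuates in exactly $d$ scenarios. Then $\kappa_*=1/d$ and $q_A=1/(\alpha d)$, and
\begin{equation}
\frac{c}{\alpha d}\le\frac{F-E[\log\det J]}{N}\le\frac{C\alpha\log(ed)}{d}.\label{sparse}
\end{equation}
This holds for every such pattern, including bands, however large $N$ is compared with $d$. It also holds at $\alpha=1$, by the normal form given in Case 2 below.

\paragraph*{(c) Both orders are attained.}
Recall that $E\log\chi_j^2=\log j-1/j+O(j^{-2})$ for a chi-square variable with $j$ degrees of freedom. The Gram determinant of a standard Gaussian $d\times d'$ matrix is a product of such variables with $d'-d<j\le d'$. By Stirling's formula, a market made of independent $d\times d$ blocks has
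\[
F-E[\log\det J]=\frac N{2d}\big(\log d+O(1)\big),\qquad\kappa=\frac1d .
\]
The order in Theorem \ref{main} therefore cannot be improved. For $d\times2d$ blocks, the same difference is $\frac N{2d}(\log2+o(1))$ as $d\to\infty$, which is the order in Theorem \ref{gauss}.

\paragraph*{(d) Quenched and annealed determinants.}
Theorem \ref{main} gives $0\le\log E[\det(B+J)]-E[\log\det(B+J)]\le C\cE$. The annealed quantity depends on the returns only through their covariance matrices. To accuracy $C\cE$, the same is therefore true of the quenched one.

\section{Discussion}

We now apply the bounds to independent entries, $x_{i\mu}=\sqrt{s_{i\mu}}\,g_{i\mu}$. The $g_{i\mu}$ are independent, centered, and of unit variance, and $S=(s_{i\mu})$ is an arbitrary nonnegative array.

\subsection{Case 1: Minimal investment risk and concentrated investment level}

Let $B=\eta I$ with $\eta>0$, and write $F(\eta)$ for Eq.~(\ref{F}). Since the minimizer is unique, $F'(\eta)=\Tr K^{-1}$. It is known that $\Tr K^{-1}=\int(\eta+\lambda)^{-1}\nu(d\lambda)$ for a positive measure $\nu$ of mass $N$ on $[0,\infty)$ that does not depend on $\eta$ \cite{HLN}. Define
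\begin{equation}
m_1=\eta F'(\eta),\qquad m_2=-\eta^2F''(\eta).
\end{equation}
Thus $m_j=\int[\eta/(\eta+\lambda)]^j\nu(d\lambda)$, and $m_2\le m_1$.

\begin{corollary}\label{risk}
Consider a sequence of such markets in which the $g_{i\mu}$ are symmetric and (R1) and (R2) hold with fixed $b$. Let $\eta>0$ depend on $N$, and let $\kappa$ be admissible for every cost in $[\eta/2,2\eta]$. Then, in probability,
\begin{equation}
\ve=(1+o(1))\frac{N\eta}{2m_1}\ \text{ if }\ \frac{m_1}{\cE}\to\infty,\qquad q_w=(1+o(1))\frac{Nm_2}{m_1^2}\ \text{ if }\ \frac{m_2}{\cE}\to\infty.
\end{equation}
\end{corollary}

\begin{pf}
Let $f(\eta)=\log\det(\eta I+J)$ and $\hat m_j=\Tr(\eta G)^j$. The eigenvalues of $\eta G$ lie in $(0,1]$. Hence, for $0<\delta<1/2$,
\begin{align*}
f(\eta+\delta\eta)-f(\eta)&=\delta\,\hat m_1(1+O(\delta)),\\
2f(\eta)-f(\eta+\delta\eta)-f(\eta-\delta\eta)&=\delta^2\hat m_2(1+O(\delta)).
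\end{align*}
The same relations hold for $F$ and $m_j$. Apply Theorem \ref{main} at the three costs, pass to the limit along the sequence, and then let $\delta\to0$. This gives $\hat m_j/m_j\to1$ whenever $m_j/\cE\to\infty$.

Changing the signs of all the returns of one asset preserves the law of the market. In Eq.~(\ref{features}) we may therefore replace $\one$ by an independent vector $\sigma$ of uniform random signs. Given the returns, $\sigma^\T(\eta G)^j\sigma$ has mean $\hat m_j$ and variance at most $2\hat m_{2j}\le2\hat m_j$. Since $m_j\to\infty$, the result follows.
\end{pf}

For $s_{i\mu}=s_i/N$ with $s_i$ bounded above and below and fixed $\alpha>1$, one may take $\sqrt{\log N/N}\ll\eta\ll1$. Expanding Eq.~(\ref{BP}) at $\eta=0$ then gives the values found in Ref.~\cite{Shinzato},
\[
\ve\sim\frac{\alpha-1}{2\langle s^{-1}\rangle},\qquad q_w\sim\frac{\langle s^{-2}\rangle}{\langle s^{-1}\rangle^2}+\frac1{\alpha-1}.
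\]
The corollary also covers $\alpha=1$, where the second formula diverges. If $S$ is doubly stochastic with entries at most $\kappa$, then $K=(\eta+t)I$ with $t(\eta+t)=\eta$. We obtain $\ve\sim\sqrt\eta/2$ and $q_w\sim1/(2\sqrt\eta)$ throughout the range $\kappa\log(e/\kappa)\ll\sqrt\eta\ll1$.

\subsection{Case 2: Scenario ratio equal to one}

Let $p=N$, $B=0$, and $X=(x_{i\mu})$, so that $E[(\det X)^2]=\per S$. Assume that $\per S>0$. Entries of $S$ that occur in no nonzero term of the permanent affect neither $\per S$ nor $\det X$, and we set them to zero. The Sinkhorn--Knopp theorem \cite{SK} then gives positive diagonal matrices $\Gamma_1,\Gamma_2$ such that $\bar S=\Gamma_1S\Gamma_2$ is doubly stochastic.

The data $\bar B=0$, $t_\mu=0$, and $M_\mu={\rm diag}(\sqrt{\bar s_{i\mu}})$ satisfy Eq.~(\ref{normal}). By homogeneity and the arithmetic--geometric mean inequality, $F=-N-\log\det(\Gamma_1\Gamma_2)$, so these data are a normal form. With $Y=(\sqrt{\bar s_{i\mu}}\,g_{i\mu})$,
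\begin{equation}
W=e^N(\det Y)^2,\qquad{\cal R}:=\frac{(\det X)^2}{\per S}=\frac{W}{E[W]}.\label{ratio}
\end{equation}

\begin{theorem}\label{perm}
\begin{itemize}
\item[(i)] If (R1) and (R2) hold and all entries of $\bar S$ are at most $\kappa\le1$, then $|\log{\cal R}|\le C(N\kappa\log(e/\kappa)+u)$ with probability at least $1-3e^{-u}$.
\item[(ii)] For Gaussian entries and $N\to\infty$, ${\cal R}=e^{o(N)}$ in probability if and only if $\sum_{i,\mu}\bar s_{i\mu}^2=o(N)$.
\item[(iii)] Instead of (R1) and (R2), assume that $b^{-1}\le s_{i\mu}\le b$ and $E\exp(g_{i\mu}^2/b)\le2$ for all $i,\mu$. Then $N^{-C}\le{\cal R}\le N$ with probability at least $1-CN^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{pf}
Part (i) follows from Eq.~(\ref{ratio}) and Theorem \ref{main}. For (ii), repeat the proof of Corollary \ref{iff}, using $q_A=N^{-1}\sum\bar s_{i\mu}^2$ and $0\le\log E[W]\le11\cE$. Part (iii) is proved in the Appendix.
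\end{pf}

Part (ii) characterizes the nonnegative matrices for which Barvinok's estimator has subexponential error. Part (i) gives polynomial error whenever the entries of $\bar S$ are $O(1/N)$, without the expansion condition of Ref.~\cite{RZ}. Part (iii) allows discrete entries, such as the random signs of Godsil and Gutman. It establishes the conjecture of Costello and Vu \cite{CV} for sub-Gaussian entries.

\section{Conclusion}

We have studied the log-determinant term of the portfolio free energy for independent scenarios with arbitrary covariance matrices. Under (R1) and (R2), the error of the replica formula is at most of order $p\kappa\log(e/\kappa)$, and this order is attained. For Gaussian returns, the formula is an upper bound on the expectation at every size, and $q_A\to0$ is necessary and sufficient for it to be correct to $o(p)$. The solution of the belief propagation equations thus provides both the prediction and a test of its validity.

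Our results on the other term of Eq.~(\ref{logZ}) are less complete. Corollary \ref{risk} needs independent symmetric returns and a positive, although possibly vanishing, cost. Without a cost, one very small eigenvalue can change $\ve$ while hardly changing the log-determinant per asset. Finding an exact criterion for $\ve$ and $q_w$ at zero cost, and treating dependent scenarios, remain open.

\section{Appendix}

\subsection{Upper bound for Gaussian returns}

\begin{lemma}\label{scalar}
For independent standard Gaussian variables $g_j$, $t>0$, and $z_j\ge0$,
\begin{equation}
E\log\Big(t+\sum_jz_jg_j^2\Big)\le t-1+\sum_j\big\{\log(1+z_j)-c\min(z_j,1)^2\big\},
\end{equation}
where $c>0$ is an absolute constant.
\end{lemma}

\begin{pf}
We may assume that all $z_j>0$. Write $Q=t+\sum_jz_jg_j^2$ and $\Phi(z)=\max_{t\ge0}\{E\log Q-t+1\}$. The function $\Phi$ is concave, and $0\le\Phi(z)\le\sum_jz_j$. At a maximizing $t$ we have $E[1/Q]\le1$, with equality if $t>0$. The inequality $\log Q'\le\log Q+(Q'-Q)/Q$ then shows that the numbers $\gamma_j=E[g_j^2/Q]$ form a supergradient of $\Phi$. We bound $\gamma_j$ in two ways.

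First, Gaussian integration by parts gives $\gamma_j=E[1/Q]-2z_jE[g_j^2/Q^2]$, and $E[g_j^2/Q^2]\ge\gamma_j^2$ by the Cauchy--Schwarz inequality. Thus $\gamma_j\le2/(1+\sqrt{1+8z_j})=1-2z_j+O(z_j^2)$. There is consequently an absolute $z_*\in(0,1)$ such that
\[
\gamma_j\le\frac1{1+z_j}-\frac{z_j}2\qquad(z_j\le z_*).
\]

Second, write $Q=z_j(x^2+g_j^2)$, where $x$ is independent of $g_j$. Since $E[1/Q]<\infty$, we have $x>0$ almost surely. Let $\mathsf m(x)=e^{x^2/2}\int_x^\infty e^{-v^2/2}dv$ be Mills' ratio. Then
\[
E[z_j/Q\mid x]=\mathsf m(x)/x,\qquad1-z_jE[g_j^2/Q\mid x]=x\,\mathsf m(x).
\]
Birnbaum's inequality $\mathsf m(x)^2+x\,\mathsf m(x)\ge1$ \cite{Birnbaum} and Jensen's inequality give
\[
1-z_j\gamma_j\ge E\,\frac1{1+\mathsf m(x)/x}\ge\frac1{1+z_jE[1/Q]}\ge\frac1{1+z_j}.
\]
Hence $\gamma_j\le1/(1+z_j)$ for every $z_j>0$. Integrating the two bounds along the segment from $0$ to $z$ proves the lemma.
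\end{pf}

\begin{pf}[Proof of Theorem \ref{gauss}]
Fix $0<\delta<1$. In this proof, replace each $t_\mu$ by $t_\mu+\delta$ in $D_\mu$ and $f_U$, and take $\Theta=\delta I$ in $H_U$. Then $f_U(H_U)$ is a positive multiple of $\det H'$, where
\[
H'=H_U+\sum_{\nu\notin U}\frac{y_\nu y_\nu^\T}{t_\nu+\delta}.
\]
It equals $(1+\delta)^N$ when all scenarios are hidden, and it is at least $e^{-p\delta}W$ when none is.

For $\mu\in U$, let $a_j\in[0,1)$ be the eigenvalues of $A_\mu^{1/2}H'^{-1}A_\mu^{1/2}$, and put $z_j=a_j/(1-a_j)$. Revealing $\mu$ multiplies $f_U(H_U)$ by a factor with the conditional law of
\[
e^{1-t_\mu-\delta}\Big(t_\mu+\delta+\sum_jz_jg_j^2\Big)\prod_j(1+z_j)^{-1}.
\]
By Lemma \ref{scalar}, the conditional mean of its logarithm is at most $-c\sum_ja_j^2\le0$.

Suppose that $n$ scenarios have been revealed, and let $\Pi$ project onto the orthogonal complement of their vectors $y_\nu$. Since $H_U\preceq2I$, we have $H'^{-1}\succeq\Pi/2$. Therefore
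\[
4\sum_ja_j^2\ge\Tr(\Pi A_\mu)^2\ge\Tr A_\mu^2-2\Tr(I-\Pi)A_\mu^2 .
\]
Now $\sum_\mu A_\mu^2\preceq\kappa_*I$, $\Tr A_\mu^2\le\kappa_*$, and $\Tr(I-\Pi)\le n$. The right-hand side, summed over hidden $\mu$, is thus at least $pq_A-3\kappa_*n$. As long as $n\le pq_A/(6\kappa_*)$, we can reveal a scenario with $\sum_ja_j^2\ge q_A/8$. There are at least $pq_A/(6\kappa_*)$ such steps. Revealing the remaining scenarios in any order gives
\[
E[\log W]\le p\delta+N\log(1+\delta)-\frac{c\,p\,q_A^2}{48\kappa_*}.
\]
Let $\delta\to0$.
\end{pf}

\subsection{Returns without a density}

\begin{pf}[Proof of Theorem \ref{perm}(iii)]
We may assume that $N$ is large. The upper bound is Markov's inequality. Diagonal scaling preserves cross ratios, so
\[
b^{-4}\bar s_{i\nu}\bar s_{j\mu}\le\bar s_{i\mu}\bar s_{j\nu}\le b^4\bar s_{i\nu}\bar s_{j\mu}.
\]
Summing over $j$ and $\nu$ gives $b^{-4}\le N\bar s_{i\mu}\le b^4$. Thus $\kappa=b^4/N$ is admissible and $\cE=O(\log N)$. Condition (R1) holds with a constant depending on $b$. The proof of Theorem \ref{main} used (R2) only through Eq.~(\ref{mix}), and we now replace that estimate.

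Call a unit vector {\it spread} if deleting its $\lfloor\gamma N\rfloor$ largest coordinates in absolute value leaves norm at least $\gamma$. For a small constant $\gamma>0$, the following holds with probability at least $1-Ce^{-cN}$:
\begin{equation}
\text{every unit vector orthogonal to all but $N^{1/4}$ of the $y_\mu$ is spread.}\label{spread}
\end{equation}
This is the usual argument for compressible vectors \cite{RV08}. For a fixed unit vector $v$, the Paley--Zygmund and Chernoff inequalities show that, outside an event of probability $e^{-cN}$, at least $cN$ scenarios have $|v^\T y_\mu|\ge c/\sqrt N$. After any $N^{1/4}$ scenarios are deleted, $|Y^\T v|$ is then still bounded below by a constant independent of $\gamma$. The unit vectors that are not spread lie within $3\gamma$ of a set of at most $(9/\gamma^2)^{\gamma N}$ unit vectors. Also $\|Y\|\le C$ with probability at least $1-e^{-N}$, because the entries are sub-Gaussian. A union bound with small $\gamma$ proves (\ref{spread}).

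For a spread vector $v$, the coordinates left after the deletion are at most $(\gamma N)^{-1/2}$ in absolute value. Condition on the entries of $g_\mu$ at the deleted coordinates and apply the Berry--Esseen theorem to the others. This gives
\[
\Pr\big((v^\T y_\mu)^2\le x\,v^\T A_\mu v\big)\le C(\sqrt x+N^{-1/2}).
\]
Expand $\det Y$ along column $\mu$ and average over the other hidden columns. The ratio $\xi$ in Eq.~(\ref{rho}) is then a weighted average of variables $(v^\T y_\mu)^2/(v^\T A_\mu v)$, with $v$ orthogonal to all revealed columns. If all such unit vectors are spread, the argument for Eq.~(\ref{mix}) gives
\begin{equation}
\Pr(\xi\le x)\le C\sqrt x\qquad(x\ge1/N).\label{mix2}
\end{equation}

Now run the revealing process of Theorem \ref{main} with $u=\log N$. Let $\zeta_k=1/2$ for $k>N^{1/4}$, and $\zeta_k=1/N$ otherwise. Abort at stage $k$ if $W_{k-1}/W_k<\zeta_k$. At a stage $k\le N^{1/4}$, abort before revealing if some unit vector orthogonal to the revealed columns is not spread.

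At every step that is carried out, $E[\xi^{-1/4};\xi\ge\zeta_k]\le C$, either trivially or by Eq.~(\ref{mix2}). Equation (\ref{taylor}) remains true when both occurrences of $x^{-1/8}$ are replaced by zero for $x<\zeta_k$. Hence $E[\xi^{-1/8};\xi\ge\zeta_k]\le e^{C_1r_k}$ for a suitable $C_1$. Both processes in the proof of Theorem \ref{main} therefore remain supermartingales when they are set to zero after an abort. Outside an event of probability $2/N$, Eq.~(\ref{ville}) and the induction in Eq.~(\ref{induct}) hold up to the abort, with $h$ and $k_1$ of order $\log N$.

Outside that event, every stage $k>N^{1/4}$ that is reached has
\[
r_k\le9b_k+C(\log N)^2/k^2\le C/k.
\]
By (R1), the conditional probability of an abort at such a stage, given $r_k\le C/k$, is at most $C/k^2$. These probabilities sum to $O(N^{-1/4})$. By (\ref{spread}) and Eq.~(\ref{mix2}), the probability of an abort at a stage $k\le N^{1/4}$ is at most $Ce^{-cN}+CN^{1/4}N^{-1/2}$.

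With probability at least $1-CN^{-1/4}$, the process thus finishes and gives $-\log W\le C\log N$. Since $E[W]\le e^{11\cE}\le N^C$, Eq.~(\ref{ratio}) completes the proof.
\end{pf}

\end{document}
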